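# The Limit of Fair Equilibria in Truncated Blockchain Mining Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiayias, Koutsoupias, Kyropoulou and Tselekounis proved that honest mining is a Nash equilibrium of their strategic-release game when no miner has more than $0.308$ of the computational power. We determine how far this threshold can be raised when the miners may follow any protocol at all. In the game truncated at depth $d$, a block is paid irrevocably once $d$ blocks are built on it. We prove that, as $d\to\infty$, the best threshold for an equilibrium that pays the miners in proportion to their power is
$$\frac12-\frac{c^*+o(1)}{\sqrt d},$$
where $c^*\in(0.15,\,0.5]$ is defined by a restart problem for Brownian motion. A minority miner above the threshold can guarantee more than his proportional share against all strategies of the others, provided that none of them has more than $49\%$ of the power. Below the threshold, a simple strategy that never leaves its chain until a payment forces it to is an exact equilibrium. Like the original analysis, this assumes a network without delays. Both bounds hold whether or not withheld blocks are announced.

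## 1 Introduction

A proof-of-work blockchain is meant to pay every miner in proportion to his computational power. Nobody can force the miners to follow a protocol, so this outcome has to arise in equilibrium.

Kiayias, Koutsoupias, Kyropoulou and Tselekounis [KKKT16] studied this requirement in two stochastic games. In the *immediate-release* game a miner chooses only where to mine. In the *strategic-release* game he also chooses when the others may build on his blocks. They showed that the honest strategy, FRONTIER, is an equilibrium of the first game when no miner's power exceeds $0.361$, and of the second when no miner's power exceeds $0.308$.

For FRONTIER itself, the second bound cannot be raised beyond $1/3$ [ES14]. But the rules of the game say only how blocks are mined and paid. The miners could use another rule for choosing between branches, or punish a miner who deviates. We ask how large a miner can be before *every* such attempt fails.

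### 1.1 The blockchain protocol and its payment rule

The miners build a tree of blocks, of which a single path is paid. In the model of [KKKT16], the block paid at each level is the first one that continues the paid path and acquires a descendant $d$ generations later. The motivating value is $d=100$, the delay after which a Bitcoin reward can be spent. In the model the payment is final, so it describes a blockchain with a maximum reorganization depth.

Against FRONTIER, a finite depth only restricts a deviating miner, and for this reason [KKKT16] prove their equilibrium results for $d=\infty$. Against other strategies, finality helps him. The majority may agree to ignore his branch, but if he is the first to build $d+1$ blocks, he is paid anyway. He can also abandon a race that starts badly and begin another. We show that this option determines the best possible threshold.

### 1.2 Our results

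Call an equilibrium *fair* if every miner's utility equals his power. Let $H_d$ be the supremum of the $h\le 1/2$ such that the strategic-release game of depth $d$ has a fair Nash equilibrium whenever no miner's power exceeds $h$. Our main result is
$$H_d=\frac12-\frac{c^*+o(1)}{\sqrt d},\qquad 0.15<c^*\le 0.5 .$$
It follows from two bounds, both expressed through one non-increasing function $G$, defined in Section 4.1.

- **No protocol does better.** Suppose that a miner has power $1/2-c/\sqrt d$ and every other miner has power at most $0.49$. As $d\to\infty$, he can guarantee a share $G(\sqrt8\,c)-o(1)$ of all payments. This holds even if the others coordinate, know who he is, see his withheld blocks and withhold their own. The share exceeds $1/2$ when $c<c^*$, and it tends to $1$ as $c\to0$.

- **A simple protocol attains the bound.** The strategy STEADFAST follows the first released extension of its chain, and changes branch only when a payment forces it to. For $c>c^*$ and large $d$, it is an exact Nash equilibrium when no power exceeds $1/2-c/\sqrt d$. For every $d$, it is one when no power exceeds $1/2-1/(2\sqrt d)$, which is $0.45$ for $d=100$.

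STEADFAST uses no identities, punishments or announcements, so these tools cannot improve even the constant $c^*$. Withholding is essential to the first result: in the immediate-release game, the others can jointly hold any minority miner to essentially half of the payments.

As in [KKKT16], there are no network delays, and a miner who finds a block can release it before anyone reacts. STEADFAST relies on this. Unlike [KKKT16], we do not restrict a miner to one block per level, and our deviating strategy uses this freedom.

**Open problems.** We characterize $c^*$ exactly, but our numerical bounds on it are far apart. The impossibility result is asymptotic and gives no bound for $d=100$. We also do not determine the analogue of $H_d$ for the immediate-release game.

### 1.3 Related work

Eyal and Sirer [ES14] showed that withholding is profitable against FRONTIER above power $1/3$. Sapirshtein, Sompolinsky and Zohar [SSZ16] computed near-optimal deviations, and Sakurai, Nakai and Shudo [SNS26] recently gave near-tight bounds on the threshold of FRONTIER. These works fix the behavior of the other miners. Higher thresholds are known when the payments are changed, as with pay-forward rewards [KLOS19] or, for approximate equilibria, FruitChains [PS17].

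The closest work is that of Mueller-Frank, Pan and Tamuz [MPT26]. In a game without finality, where utility is the share of the longest chain, they prove that a fair equilibrium exists whenever all powers are below $1/2$. Their *inertial mining* changes branch only when the new branch is longer by a large margin. STEADFAST is essentially this rule with an infinite margin and first-released tie-breaking. Our grouping of blocks by origin in Section 4.3 is also close to their accounting. We show that their threshold of $1/2$ cannot be reached by any protocol once payments are final at a large depth, and we find the exact first-order loss.

The scale $1/\sqrt d$ is suggested by the race calculation of Nakamoto [Nak08]. Sompolinsky and Zohar [SZ16] solved numerically a related restart problem, in which an attacker maximizes the fraction of confirmed blocks that he reverses against honest miners. Our main difficulty is that the opponents are arbitrary. They can stall, hide blocks, or prepare parallel branches that trigger a payment early. We borrow the potential method from [KKKT16], the maximum over fork points from [SZ16], and block-for-block release from [ES14].

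## 2 The Truncated Mining Game and its Variants

There are finitely many miners, with powers $p_i$ that sum to $1$, and a depth $d\ge1$. The state is a rooted tree of blocks, each labeled by its miner and marked as released or not. The root is released. The *level* $\ell(u)$ of a node is its distance from the root.

In each *phase*, every miner selects a node that is released or is his own. Miner $i$ wins the phase with probability $p_i$, independently of everything else, and adds a child to the node he selected. The miners then take turns releasing their own blocks, the winner first, until nobody wants to release more. Blocks are released one at a time, parents before children. Strategies may be randomized and may depend on the history.

**Definition 1 (Payments).** Initially the root counts as the last paid node. When a released block lies $d+1$ generations after the last paid node, the child of that node on the path to this block is paid. The *share* of a miner is the lower limit of the fraction of paid blocks that are his, or $0$ if only finitely many blocks are paid. His *utility* is his expected share.

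The last paid node and its descendants are *live*. A node that is neither live nor paid is *stale*, and remains so. Let $P$ be the largest level of a live released node. Then $P$ never decreases, the last paid node has level $\max(P-d,0)$, and only a release that increases $P$ can trigger a payment.

In the **strategic-release game** all blocks are announced when they are mined. In the **immediate-release game** they must also be released at once. The strategies that we construct never use announcements. Our theorems on the strategic-release game therefore also hold when each miner sees only the released blocks, his own blocks and the number of the phase.

**Definition 2 (FRONTIER).** The miner selects a deepest live released node and releases his blocks at once.

**Definition 3 (STEADFAST).** The miner keeps a node called the *tip*, initially the root. He always selects the tip and releases his blocks at once. When a child of the tip is released, it becomes the tip. When a payment makes the tip stale, the block that triggered the payment becomes the tip.

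If everyone plays STEADFAST, the tree is a path and the outcome is fair.

Throughout, Miner 1 is the deviating miner and the others are his *opponents*. His power is $p=1/2-\epsilon\le1/2$, and $q=1-p$. For an interval $I$ of phases, $a(I)$ and $b(I)$ count the phases won by him and by the opponents, and $S(I)=a(I)-b(I)$.

## 3 The Immediate-Release Game

We first note that finality alone does not let a minority miner take most of the payments.

**Proposition 1.** *In the immediate-release game, for every $d$, $p\le1/2$ and $\delta>0$, the opponents have a joint strategy that holds the utility of Miner 1 to at most $1/2+\delta$.*

*Proof.* Merge the opponents into one player who minimizes the utility of Miner 1. A two-player zero-sum stochastic game with countably many states, finite action sets and a bounded Borel payoff has a value [Mar98, MS98]. Call it $V$. For any $\delta'>0$, Miner 1 has a strategy $\sigma$ that guarantees $V-\delta'$.

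The opponent can simulate a miner of power $p$ who also plays $\sigma$. In each phase he mines for this miner with probability $p/q$, and on the root otherwise. The simulated miner treats all blocks but his own as an opponent's, so he too obtains at least $V-\delta'$. Two shares sum to at most $1$, so $V\le1/2$. ∎

## 4 The Strategic-Release Game

**Theorem 1.** *There is a constant $c^*\in(0.15,0.5]$ such that the following hold for every fixed $c>0$ and all sufficiently large $d$.*

1. *If $c>c^*$ and every miner has power at most $1/2-c/\sqrt d$, then STEADFAST is a Nash equilibrium.*
2. *If $c<c^*$, Miner 1 has power in $[1/2-c/\sqrt d,\,1/2]$, and every other miner has power at most $0.49$, then there is no fair Nash equilibrium.*

*In particular, $H_d=1/2-(c^*+o(1))/\sqrt d$.*

We define $c^*$ in Section 4.1, analyze STEADFAST in Sections 4.2 and 4.3, and construct the deviation in Section 4.4.

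### 4.1 The restart problem

Let $B$ be a standard Brownian motion. A *rule* consists of an integer $K\ge1$ and a bounded, possibly randomized, stopping time $\tau\in\{1/K,2/K,\dots\}$ of the sequence $B_{1/K},B_{2/K},\dots$. For $\mu>0$, let $N_\mu(\tau)$ be the largest integer $k\le\tau$ such that $B_j>j\mu$ for $j=1,\dots,k$. Define
$$G(\mu)=\sup_{\text{rules}}\frac{\mathbb E\,N_\mu(\tau)}{\mathbb E\,\tau},\qquad \mu^*=\sup\{\mu: G(\mu)>1/2\},\qquad c^*=\frac{\mu^*}{\sqrt8}.$$
The function $G$ is non-increasing and at most $1$. It has the form of a Gittins index [Git79].

One unit of time stands for $2d$ phases, in which each side mines about $d$ blocks. For $\epsilon=c/\sqrt d$ and $\mu=\sqrt8\,c$, the process $B_t-\mu t$ is the lead of a private chain in units of $\sqrt{2d}$. The chain earns $d$ payments at each integer time, as long as it has been ahead at all of them, and it is abandoned at time $\tau$.

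**Lemma 1.** *Let $\Phi$ be the standard normal distribution function.*

*(a) $G(\mu)\ge 1-\exp\big(-\sum_{k\ge1}\Phi(-\mu\sqrt k)/k\big)$. Hence $G>0$, $G(\mu)\to1$ as $\mu\to0$, and $c^*>0.15$.*

*(b) $G(\mu)<1/2$ for every $\mu>\mu^*$.*

*Proof.* (a) Take $K=1$, and let $\tau$ be the first $k$ with $B_k\le k\mu$, so that $N_\mu(\tau)=\tau-1$. The Sparre Andersen–Spitzer formula [Fel71, XII.7] states that $\mathbb E\tau=\exp\big(\sum_k\Pr[B_k>k\mu]/k\big)$. Truncating $\tau$ at larger and larger constants gives the bound.

For $\mu=0.425$, the first nine values of $\Phi(-\mu\sqrt k)$ exceed $.335$, $.273$, $.230$, $.197$, $.170$, $.148$, $.130$, $.114$ and $.101$. The sum therefore exceeds $0.7>\ln2$, and $c^*\ge0.425/\sqrt8>0.15$.

(b) It suffices to show that $G(\mu')>G(\mu)$ whenever $\mu'<\mu$ and $G(\mu)<1$. Take a rule $\tau$ and put $N=N_\mu(\tau)$. We may assume that it stops no later than the first integer $j$ with $B_j\le j\mu$, so that $N\le\tau\le N+1$.

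Let $1/\delta$ be a large integer. Join the increments of $B$ over the first $1-\delta$ of every unit of time, and rescale them into a standard Brownian motion $\tilde B$. At integer times, $B_k=\sqrt{1-\delta}\,\tilde B_k+\sqrt\delta\,C_k$, where $C$ is an independent standard Gaussian walk. Running $\tau$ on $\tilde B$ gives a rule for $B$, on a finer grid, that stops at
$$\tau'=N+(1-\delta)(\tau-N).$$

Put $\eta=\sqrt{1-\delta}\,\mu-\mu'>0$. If $\sqrt\delta\,C_k\ge-k\eta$ for all $k$, then $N_{\mu'}(\tau')\ge N$. This event is independent of $N$, and it fails with probability at most $\sum_k e^{-k\eta^2/(2\delta)}=o(\delta)$. Taking the supremum over $\tau$ gives
$$G(\mu')\ge\frac{(1-o(\delta))\,G(\mu)}{1-\delta(1-G(\mu))},$$
which exceeds $G(\mu)$ for small $\delta$. ∎

To pass between the game and this problem, we fix $K$ and group phases into *cells* of length $L=\Theta(d)$. The quantile transform, with independent randomization, turns the value of $S$ on a cell into a normal variable $\gamma$ of mean $0$ and variance $1/K$. By the central limit theorem,
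$$S(\text{cell})=\sqrt{KL}\,\gamma-2\epsilon L+e,\qquad e/\sqrt d\to0\ \text{ in probability},\tag{1}$$
uniformly for $\epsilon=O(1/\sqrt d)$. The variables $\gamma$ of successive cells serve as the increments of $B$.

### 4.2 STEADFAST is a NE when $p\le\frac12-\frac1{2\sqrt d}$

**Theorem 2.** *Let $d\ge1$ and $p\le\frac12-\frac1{2\sqrt d}$. If the opponents play STEADFAST, then under every strategy the share of Miner 1 is almost surely at most $p$.*

The opponents have a common tip. Call the path from the root to it the *main path*. Every block of theirs joins the main path at once, and a node leaves the main path only by becoming stale. So a live node off the main path belongs to Miner 1 and has never been the tip.

A release by Miner 1 can move the tip in two ways.

- An *extension* adds one of his blocks to the main path.
- A *takeover* replaces the at most $d$ blocks of the main path after the last paid node by $d+1$ of his blocks.

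Let $A$ and $O$ count the blocks of Miner 1 and of the opponents on the main path. Define the *score* as $qA-pO$.

For a live node $w$ on the main path, let $\alpha(w)$ count its descendants off the main path, released or not. Let $\beta(w)$ count the opponents' blocks after $w$ on the main path. Define
$$M=\max_w\big(q\,\alpha(w)-p\,\beta(w)\big),\qquad \Delta=q(d+1)-pd .$$
Taking $w$ to be the tip shows that $M\ge0$.

**Lemma 2.** *When Miner 1 mines a block, $M$ grows by at most $q$. An opponent's block lowers the score by $p$ and leaves $M$ at most $\max(M-p,0)$. An extension raises the score by $q$ and lowers $M$ by at least $q$. A takeover raises the score by at most $d+q$ and lowers $M$ by at least $\Delta$.*

*Proof.* A block of Miner 1 raises each $\alpha(w)$ by at most one. An opponent's block raises every $\beta(w)$ by one and creates a tip with $\alpha=\beta=0$. An extension lowers every $\alpha(w)$ by one, and the new tip has fewer descendants than the old tip had.

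Consider a takeover from the last paid node $w$. The score grows by at most $q(d+1)+pd=d+q$. Every live node $w'$ on the new main path has $\beta(w')=0$ and $\alpha(w')\le\alpha(w)-(d+1)$. Since $q\,\alpha(w)\le M+pd$, the new value of $M$ is at most $M-\Delta$. ∎

*Proof of Theorem 2.* The hypothesis says that $q-p\ge1/\sqrt d$. So $\Delta\ge\sqrt d+q$ and $\Delta^2\ge d+q$. Define
$$\psi(x)=\begin{cases}0&x\le0,\\ x^2&0\le x\le\Delta,\\ 2\Delta x-\Delta^2&x\ge\Delta.\end{cases}$$
This function is convex and Lipschitz, and its derivative is $2$-Lipschitz. Let the *potential* be the score plus $\psi(M)$.

Suppose that a phase contains $i$ takeovers and $j$ extensions. Together they lower $M$ by at least $D=i\Delta+jq$, so by convexity they lower $\psi(M)$ by at least $\psi(D)$. They raise the score by at most $i(d+q)+jq$.

If $i\ge1$, then $\psi(D)\ge\Delta D\ge i(d+q)+jq$. If $i=0$ and $j\ge2$, then $D\ge1$ and $\psi(D)\ge D=jq$. So these releases do not raise the potential unless $(i,j)=(0,1)$. That case cannot follow an opponent's block, because the new tip has no children.

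Hence a phase that starts with the value $M$ changes the potential by at most
$$\begin{cases}\max\{\psi(M+q)-\psi(M),\ q\}&\text{with probability }p,\\ \psi(M-p)-\psi(M)-p&\text{with probability }q.\end{cases}$$
If the maximum equals $q$, the mean is at most $pq-qp=0$. Otherwise it is at most $0$ because
$$p\,\psi(M+q)+q\,\psi(M-p)\le\psi(M)+pq^2+qp^2=\psi(M)+pq.$$

The displayed increments are bounded. By Azuma's inequality, the score after $t$ phases is almost surely at most $o(t)$. The score equals $A-p(A+O)$, and $A+O\ge qt-o(t)$. All but the last $d$ blocks of the main path are paid, so the share is at most $p$. ∎

### 4.3 STEADFAST is a NE up to the optimal constant

**Theorem 3.** *Fix $c>0$, $0<\mu<\sqrt8\,c$ and $g>G(\mu)$. For all large $d$, if $p\le1/2-c/\sqrt d$ and the opponents play STEADFAST, then under every strategy the share of Miner 1 is almost surely at most $\max\{p,g\}$.*

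We may assume that $g\le1$ and, by Theorem 2, that $c\le\epsilon\sqrt d\le1/2$.

Call a phase *quiet* if Miner 1 selects the tip and the tip has no descendants. Call it *active* otherwise. This is decided before the winner is drawn, so the winners of the active phases are independent and identically distributed. If there are finitely many active phases, we extend the sequence by fictitious ones. In the next two lemmas, time counts active phases only.

The *origin* of a block of Miner 1 is its last ancestor that is not his. The blocks of a takeover have a common origin. Suppose that $o$ is mined at time $s$ and has so far been the origin of $k\ge1$ takeovers, at times $t_1\le\dots\le t_k$. We call $(s,t_k]$ the *span* of $o$.

**Lemma 3.** *Distinct spans are disjoint. During $(s,t_j]$, Miner 1 mines at least $jd$ blocks of origin $o$, and the opponents mine at most $jd$ blocks.*

*Proof.* Just after a takeover, its origin is paid and is the last node of the main path that does not belong to Miner 1. Consider a takeover between the mining of $o$ and the $k$-th takeover of origin $o$. If its origin were earlier than $o$, it would make $o$ stale. If its origin were later, that node would stay on the main path forever. Both are impossible, so its origin is $o$. Hence spans are disjoint.

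It also follows that the first $j$ takeovers remove every block that the opponents have mined since $o$, and each removes at most $d$. These takeovers add $j(d+1)$ distinct blocks. A block mined in a quiet phase is the child of a tip, and only the first block of a takeover can be such a child. ∎

**Lemma 4.** *Let $W$ be the number of active phases won by Miner 1 inside spans, at a moment when $n$ active phases have been played. Fix $g'>G(\mu)$. For all large $d$, almost surely $W\le g'n/2+o(n)$.*

*Proof.* Fix a large $K$. Constants in $O(\sqrt d)$ terms may depend on it. Put $\eta=K^{-1/3}$ and cut time into cells of length $L=\lfloor2d/(K+4)\rfloor$. We set aside two rare kinds of span and compare the rest with the restart problem.

*Long spans.* Let $X_t=S(0,t]+\epsilon t$. Its increments have mean $-\epsilon$, so $e^{2\epsilon X_t}$ is a supermartingale by Hoeffding's lemma. Suppose that a time $u$ lies in a span $(s,t]$ longer than $2dK$. By Lemma 3, $S(s,t]\ge0$, so $X_t-X_u$ or $X_u-X_s$ is at least $\epsilon dK$.

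By the maximal inequality, applied forwards and backwards from $u$, the probability that such a $t$ or $s$ exists is at most $2e^{-2\epsilon^2dK}\le2e^{-2c^2K}$. By the ergodic theorem, this also bounds the fraction of time covered by long spans.

*Spans that meet a bad cell.* Call a cell *bad* if $|S(I)|>\eta\sqrt d$ for some interval $I$ in it, or if its error in (1) exceeds $\eta\sqrt d/K$ in absolute value. For large $d$, Hoeffding's maximal inequality bounds the probability of this by $e^{-\Omega(K^{1/3})}$. So the spans of length at most $2dK$ that meet a bad cell cover a fraction $O(K^2)e^{-\Omega(K^{1/3})}$ of the time.

*The remaining spans.* Label a cell by $o$ if more than half of the blocks that Miner 1 mines in it have origin $o$. If there is no such origin, give it a null label. Cut the sequence of cells into *attempts*. An attempt ends with a cell whose label differs from that of the previous cell, or when it has $K^2$ cells.

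The decision to end an attempt is independent of the later variables $\gamma$. Given the past, each attempt is therefore a rule $\tau$, and $\mathbb E[N_\mu(\tau)-G(\mu)\tau]\le0$. These variables are bounded, so almost surely
$$\sum_{\text{attempts}}N_\mu(\tau)\le G(\mu)\,\frac n{KL}+o(n).\tag{2}$$

Take a remaining span, with origin $o$ and $k$ takeovers. Every interval $I$ in it has $S(I)=O(\sqrt d)$. By Lemma 3, $t_j-s=2jd+O(\sqrt d)$, so $k\le K$. Also, Miner 1 wins $kd+O(\sqrt d)$ phases of the span, and all but $O(\sqrt d)$ of these blocks have origin $o$. Hence every cell contained in the span has label $o$.

No cell that ends by time $s$ has this label. So an attempt begins at some time $s'\in(s,s+2L]$. Since $s'+kKL\le t_k$, it lasts at least $kK$ cells.

For $j\le k$, the interval $(s',s'+jKL]$ is obtained from $(s,t_j]$ by removing parts of at most $4j+3$ cells. As $S(s,t_j]\ge0$, this gives $S(s',s'+jKL]\ge-7j\eta\sqrt d$. By (1), the Brownian motion of the attempt satisfies
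$$B_j\ge j\Big(2c\sqrt{KL/d}-8\eta\sqrt{d/(KL)}\Big)>j\mu$$
when $K$ and then $d$ are large. So the attempt has $N_\mu(\tau)\ge k$.

Different spans give different attempts. By (2), the remaining spans contribute at most $(d+O(\sqrt d))\,G(\mu)\,n/(KL)+o(n)$ to $W$. Since $d/(KL)\to(K+4)/(2K)$, the lemma follows by taking $K$ large. ∎

*Proof of Theorem 3.* Consider the first $t$ phases. Suppose that $n$ of them are active and that they contain $k$ takeovers. By Lemma 3, $dk\le W$.

Let $\mathcal F$ be the set of blocks of Miner 1 that were descendants of the tip when they were mined. Let $\mathcal T$ be the set of those that a takeover placed on the main path or made descendants of the tip. Every block of his that is ever on the main path, or a descendant of the tip, lies in $\mathcal F\cup\mathcal T$. Apart from the first block of each takeover, the blocks of $\mathcal T$ were mined in active phases of a span. So $|\mathcal T|\le W+k$.

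Call a phase a *cut* if the opponents win it while the tip has a child, and mark one such child. Different cuts mark different blocks. A marked block can join the main path only as the first block of a takeover. So if there are $C$ cuts,
$$A\le|\mathcal F|-C+W+2k .$$

The expected increase of $|\mathcal F|-C$ is $p$ in a quiet phase. In an active phase it is at most $p-q\le0$ if the tip has descendants, and $0$ otherwise. So $|\mathcal F|-C\le p(t-n)+o(t)$ almost surely. Moreover, $O\ge qt-dk-o(t)$.

Lemma 4 with $g'\in(G(\mu),g)$ now gives, for large $d$,
$$A\le p(t-n)+gn/2+o(t),\qquad O\ge qt-gn/2-o(t).$$
Since $q\ge1/2$,
$$\frac A{A+O}\le\frac{p(t-n)+gn/2}{(t-n)+qn}+o(1)\le\max\{p,g\}+o(1).\qquad∎$$

### 4.4 Upper bound

**Theorem 4.** *Fix $c>0$ and $g<G(\sqrt8\,c)$. For all large $d$, if $1/2-c/\sqrt d\le p\le1/2$ and every opponent has power at most $0.49$, then Miner 1 has a strategy whose share is almost surely at least $g$ against every joint strategy of the opponents.*

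Miner 1 plays a good rule repeatedly. Its timing is correct as long as the opponents build essentially one public chain. To upset the timing they must waste many blocks. This gives him a lead that he can keep for much longer than $d$ phases, during which nearly every payment is his.

Fix a rule $(K,\tau)$ and a number $g'$ with
$$g<g'<\mathbb E N_{\sqrt8c}(\tau)/\mathbb E\tau .$$
Constants may depend on these and on $c$. We use the following scales, rounded to integers:
$$r=d^{0.4},\quad\rho=d^{0.55},\quad\lambda=d^{0.6},\quad\omega=d^{0.65},\quad\theta=d^{0.7},\quad\Lambda=d^{1.01}.$$
Cells have length $L=\lfloor(2d-\theta)/K\rfloor$.

**The strategy.** Miner 1 alternates between *races* and *pauses*. In a pause he plays FRONTIER for $\omega$ phases. In a race that starts at time $s$, he picks a live released node of level $P_s$, the *base*, and mines a private chain from it. We write $v$ for the current end of this chain.

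To *cover from level $h$* means the following. He releases his chain up to level $h$. After the opponents' $i$-th subsequent win, he releases it up to level $h+i+\lfloor i/d\rfloor$, as far as he has blocks.

A race is governed by four instructions.

1. He cuts the race into cells and runs $\tau$ on the variables $\gamma$ of (1). The race ends when $\tau$ stops, but no earlier than $\theta$ phases after the end of its last cover.
2. The times $t=s+jKL$, for integers $1\le j\le\tau$, are *checkpoints*. If $S(s,t]\ge3r$, the checkpoint is *passed*, and he covers from level $P_s+r+j+b(s,t]$ until time $s+j(2d+\theta)$. Otherwise the race ends.
3. If $\ell(v)-P$ reaches $\lambda$, the race is *prolonged*. He drops instructions 1 and 2, covers from level $\ell(v)-2\rho$ for $\Lambda$ phases, and ends the race. He ends it earlier if $\ell(v)-P$ reaches $\lambda$ again.
4. If $v$ ceases to be live, the race ends at once.

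Blocks that are unreleased at the end of a race are never used again. Note that $\ell(v)\le P+\lambda$ throughout a race.

**Hidden blocks.** Let $T\ge P$ be the largest level of a live node that is released or belongs to an opponent. An opponent's block raises $T$ by at most one. We call the block *wasted* if it does not raise $T$.

Split the opponents into two groups, each of power at most $0.49$. To do so, take as the first group either one miner of power at least $0.02$, or smaller miners of total power between $0.02$ and $0.04$. Let $b_1$ and $b_2$ count the wins of the two groups.

**Lemma 5.** *For all $s\le t$ there is a group $i$ such that $T_t\le T_s+b_i(s,t]$, or $T_t\le P_u+b_i(u,t]$ for some $u\in[s,t]$.*

*Proof.* Take a node that attains $T_t$. If it is released, let $u=t$. Otherwise walk towards the root. Stop at a node that existed at time $s$, or at one that was already released when its child was mined in some phase $u+1>s$. This node has level at most $T_s$ or $P_u$, respectively. The blocks passed on the way belong to one miner, since nobody else can mine on his unreleased blocks. ∎

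Call a race that starts at time $s$ *regular* if three conditions hold. The first two concern all intervals $I\subseteq[s-3\Lambda,s+3\Lambda]$.

- **(R1)** $|S(I)|\le\rho$, and $|S(I)|\le r$ if $|I|\le d^{0.75}$.
- **(R2)** $b_i(I)\le a(I)-|I|/200+r$ for $i=1,2$.
- **(R3)** $T\le P+r$ at the start of this race and of the previous one.

In the rest of this section, $o(t)$ denotes a quantity that is almost surely at most $\delta_d\,t$ for all large $t$. Here $\delta_d\to0$ as $d\to\infty$, and $\delta_d$ does not depend on the opponents' strategy.

**Lemma 6.** *The number of irregular races by time $t$ is $o(t)/\Lambda$. Throughout a regular race, and throughout the race before it,*
$$\ell(v)-\lambda\le P\le T\le\ell(v)+2\rho.\tag{3}$$

*Proof.* During a race, $T-\ell(v)$ falls by one when Miner 1 wins and rises by at most one when he loses. His releases cannot raise it above $0$. So under (R1) it stays at most $Z+\rho$, where $Z$ is the value of $T-P$ at the start of the race. This proves (3).

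By Hoeffding's inequality and a union bound, (R1) or (R2) fails at a given $s$ with probability $e^{-d^{\Omega(1)}}$. For (R2) we use $p-0.49\ge0.009$. By the ergodic theorem, for large $t$ at most $te^{-d^{\Omega(1)}}$ races violate one of the two.

Let $Z'$ be the value of $T-P$ at the start of the next race. Only an opponent's block raises $T-P$, so always $Z'\le Z+2\Lambda$. If (R1) and (R2) hold, the race ends with $T-P\le Z+\rho+\lambda$. In the pause, every win of Miner 1 raises $P$. Lemma 5 and (R2) then give
$$Z'\le\max\{r,\ Z+\rho+\lambda-\omega/200+r\}\le\max\{r,Z-1\}.$$
So each violation of (R1) or (R2) accounts for $O(\Lambda)$ violations of (R3). ∎

**Covers.** We next show that releasing in this way protects his chain.

**Lemma 7.** *Suppose that $v$ is live and that Miner 1 starts to cover from a level $h>T$. Then $v$ stays live during the cover, as long as he has the blocks that he should release.*

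*Proof.* Suppose that the release of a block $u$ ends the liveness of $v$ after the opponents have won $i$ phases of the cover. Then $u$ raises $P$, and it ends a branch of $d+1$ blocks that leaves his chain at a released node $f$. If $i=0$, then $\ell(u)\le h\le P$, which is impossible. So $i\ge1$, and just before the release
$$P\ge h+(i-1)+\lfloor(i-1)/d\rfloor .$$

If $f$ was released before the cover, the branch had level at most $h-1$ when the cover began. Hence $\ell(u)\le h-1+i\le P$.

Otherwise $f$ was released in the cover, after $i_0\ge0$ wins of the opponents. The whole branch was mined later, so $i-1\ge i_0+d$. Hence $\ell(u)\le h+i_0+\lfloor i_0/d\rfloor+d+1\le P$.

In both cases $u$ does not raise $P$, a contradiction. ∎

**Lemma 8.** *In a regular race, $v$ stays live from the start of the first cover to the end of the race. When the cover of a checkpoint is completed, the last paid node is a block released in that cover. If the race is prolonged, at least $\Lambda/2-O(d)$ of his blocks from this race are paid by its end.*

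*Proof.* First consider the time before any prolongation. We argue by induction on the checkpoints. Up to checkpoint $j$, we have $T\le P_s+r+(j-1)+b(s,t]$. So the $j$-th cover starts above $T$. It lasts $O(\theta)$ phases, and it preserves this inequality with $j$ in place of $j-1$. By (R1), $S(s,t]\ge2r$ throughout the cover, so he has enough blocks and Lemma 7 applies.

The last level released in this cover is $\ell_j=P_s+jd+j\theta/2+O(\rho)$. With $\ell_0=P_s$, we have $\ell_j-d>\ell_{j-1}$. So at the end of the cover, the last paid node is a block released in it.

All live blocks of the opponents have therefore been mined since checkpoint $j$. Up to time $s+(j+1)KL$, they mine at most $d-\theta/2+\rho<d$ such blocks. These are too few to trigger a payment off his chain, which completes the induction.

Now let the race be prolonged at time $t$. By Lemma 5 and (R3), $T_t\le P_u+r+b_i(u,t]$ for some $i$ and some $u\in[s,t]$. If $t-u\le\lambda/2$, then
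$$T_t\le P_t+r+\lambda/2=\ell(v)-\lambda/2+r .$$
Otherwise (3) at time $u$ and (R2) give $T_t\le\ell(v)-\lambda/400+2\rho+2r$. In both cases the cover starts above $T$.

By (R1) he never runs out of blocks in this cover, and $\ell(v)-P$ stays below $\lambda$. By Lemma 7 his chain stays live for all $\Lambda$ phases. He releases at least $\Lambda/2-\rho$ blocks, and all but $d$ of them are paid. ∎

**Before the first cover and after the last.** Two dangers remain. The opponents may trigger a payment before the first checkpoint, or they may displace his last released blocks after the race. We show that both require much waste. By (3) and (R1),
$$\text{in a stretch of a race with no cover, the opponents waste }O(\lambda)\text{ blocks.}\tag{4}$$
This holds in a regular race and in the race before it. Indeed, over such a stretch $I$ only their blocks raise $T$, and $T$ grows by at least $a(I)-O(\lambda)\ge b(I)-O(\lambda)$.

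Call a race *ordinary* if it is regular and not prolonged. Call it *clean* if the previous race was not prolonged, lasted at least $\theta$ phases, and had no cover in its last $\theta$ phases. Whether a race is clean is known when it starts. By Lemma 8, an ordinary race of length at least $\theta$ is followed by a clean race.

**Lemma 9.** *Instruction 4 never applies in a clean ordinary race. So such a race lasts at least $L$ phases, and the next race is clean.*

*Proof.* By Lemma 8, we need only consider the time up to the first checkpoint. Until then,
$$T\le P_s+r+d-\theta/2+\rho .$$
A branch that ends the liveness of $v$ must therefore leave the path to the base at a level at most $P_s-\theta/3$. Just before this happens, every level in $(P_s-\theta/3,P_s]$ holds two live released nodes, one on that branch and one on the path to the base.

Let $t_0=s-\omega-\theta$. Applying (3) and (R1) to the last $\theta$ phases of the previous race gives $T_{t_0}\le P_s-\theta/2+O(\lambda)$. So each of these nodes was either mined by an opponent after $t_0$, or released by Miner 1 after $t_0$.

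He has released at most $\omega$ blocks since $t_0$. Hence at least $\lfloor\theta/3\rfloor-\omega$ levels hold two live blocks that the opponents mined after $t_0$. The later block of each pair was wasted. But by (4), the opponents have wasted at most $\omega+O(\lambda)$ blocks since $t_0$. This is a contradiction. ∎

Call a clean ordinary race *typical* if every race that starts within $3d$ phases after its end is also ordinary.

**Lemma 10.** *If a typical race passes $N$ checkpoints, then at least $Nd-O(\theta)$ of the blocks that Miner 1 mines in it are paid within $3d$ phases after its end.*

*Proof.* Let $N\ge1$, and let $w$ be the last block that he releases in the race. Its level is at least $P_s+Nd$.

Consider the period from checkpoint $N$ until $3d$ phases after the race. By Lemma 9 it meets $O(1)$ races, covers and pauses. By (4), the opponents waste $O(\theta)$ blocks in it. By (3) and (R1), $P$ grows by more than $d$ in its last $3d$ phases. So by the end of the period, the paid path reaches level $\ell(w)$.

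Let $f$ be the last paid node on the path to $w$. By Lemma 8, it was released in the last cover. So the paid blocks on levels $\ell(f)+1,\dots,\ell(w)$ were mined after checkpoint $N$. They belong to the opponents, since the blocks of his later races and pauses are deeper than $w$.

Of these blocks, $O(\theta)$ were mined during the last cover, and the others were wasted. So $\ell(w)-\ell(f)=O(\theta)$. ∎

*Proof of Theorem 4.* We first show that typical races and regular prolonged races fill all but $o(t)$ of the first $t$ phases.

By Lemma 6, irregular races take $o(t)$ phases. A regular prolonged race lasts at least $\Lambda$ phases, so only $o(t)/d$ races are not ordinary. An ordinary race that is not typical is of one of three kinds.

- *It is shorter than $\theta$.* Then it ended by instruction 4 with $P\le P_s+r+\theta$, so at least $d/2$ ancestors of its base became stale. A node becomes stale only once, so there are at most $2t/d$ such races.
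- *It has length at least $\theta$ and is not clean.* The next race is clean, and by Lemma 9 the races stay clean until one is not ordinary. So there are $o(t)/d$ such races.
- *It is clean.* Then it lasts at least $L$ phases and ends at most $3d$ phases before a race that is not ordinary. So there are $o(t)/d$ such races.

Ordinary races last $O(d)$ phases, so the three kinds take $o(t)$ phases in total. There are $O(t/d)$ races altogether, so the pauses also take $o(t)$ phases.

For each clean race, let $\tau_i$ be the value of the rule and $N_i$ the number of checkpoints passed under instructions 1 and 2 alone. If instruction 3 or 4 intervenes, we complete the race with independent fictitious phases to define them. Cleanness is known at the start of a race, so these pairs are independent and identically distributed. They are also bounded.

By (1), $S(s,s+jKL]\ge\sqrt{2d}\,\big(B_j-j\sqrt8\,c-o(1)\big)$ in probability. Since $3r=o(\sqrt d)$, we get $\liminf_d\mathbb EN_i\ge\mathbb EN_{\sqrt8c}(\tau)>g'\,\mathbb E\tau$. Only $o(t)/d$ clean races are not typical. By the law of large numbers,
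$$\sum_{\text{typical}}N_i\ge g'\sum_{\text{typical}}\tau_i-o(t)/d .$$

Let $m$ be the number of regular prolonged races. A typical race lasts at most $2d\tau_i+O(\theta)$ phases, so
$$t\le2d\sum_{\text{typical}}\tau_i+m\Lambda+o(t).$$
By Lemmas 8 and 10, and since $g'<1$, the number of blocks paid to Miner 1 by time $t$ is at least
$$d\sum_{\text{typical}}N_i+m\Lambda/2-o(t)\ \ge\ g't/2-o(t).$$

It remains to bound the total number of paid blocks. It is at most $\max\{T,\ell(v)\}$, where we put $\ell(v)=P$ in pauses. This quantity grows by at most one per phase. By (3) and (R1), over a regular race it grows by at most half the length of the race plus $O(\rho)$. So at most $t/2+o(t)$ blocks are paid by time $t$, and his share is at least $g$ for large $d$. ∎

We can now prove the main result.

*Proof of Theorem 1.* Let $c<c^*$. Then $G(\sqrt8\,c)>1/2$. By Theorem 4, Miner 1 can guarantee a share above $1/2\ge p$, so no equilibrium is fair. This is part 2. It applies, for example, to the three powers $(p,q/2,q/2)$. Comparing with Theorem 2 gives $c^*\le1/2$, and Lemma 1(a) gives $c^*>0.15$.

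Let $c>c^*$, and choose $\mu\in(\mu^*,\sqrt8\,c)$. By Lemma 1(b), there is a $g$ with $G(\mu)<g<1/2$. Consider a miner of power $p\le1/2-c/\sqrt d$ whose opponents play STEADFAST. If $p\le1/2-1/(2\sqrt d)$, he has no profitable deviation by Theorem 2. Otherwise $p>g$ for large $d$, and he has none by Theorem 3. This is part 1. ∎
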